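\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Generating spaces of convex sets in Banach spaces:\\ a short proof of existence and representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed convex sets in infinite dimensional optimization seldom have interior points. Cheng and Mao proposed to restore the interior by passing to a smaller Banach space, called a generating space. We prove, from one series and one application of the separation theorem, that every separable closed convex set containing the origin has a generating space isometric to a closed subspace of $\ell_\infty$. The set may be unbounded. The theorem of Cheng and Mao also asserts that every nonsupport point produces a dense subspace. That assertion is false, and we show by examples that both the choice of the point and separability are needed.

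\medskip
\noindent\textbf{Keywords} generating space $\cdot$ nonsupport point $\cdot$ isometric embedding $\cdot$ ordering cone
\end{abstract}

\section{Introduction}

Slater's condition and the continuity of scalarization functions both call for an interior point of a convex set. The sets met in practice, such as the positive cones of $\ell_p$ and $L_p[0,1]$ for $1\le p<\infty$, have none. A common replacement for the interior of a closed convex set $C$ is the set $C_N$ of its nonsupport points. See Phelps \cite{Ph} for its topological properties, Borwein and Lewis \cite{BL} for duality theory, and Gl\"uck and Weber \cite{GW} for ordered spaces. Cheng and Mao \cite{CM} suggested changing the space instead, and raised the following problem.

\begin{problem}\label{prob}
Let $C$ be a closed convex set in a Banach space $X$, with $C_N\neq\emptyset$.

I. Find a Banach space $Y$ such that

\quad i) $Y$ is a linear subspace of $X$;

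\quad ii) $C\cap Y$ is dense in $C$ for the norm of $X$;

\quad iii) $C\cap Y$ has an interior point for the norm of $Y$.

II. Identify $Y$ with a concrete space.
\end{problem}

A space $Y$ with i)--iii) is a \emph{generating space} for $C$. The main result announced in \cite{CM} is that generating spaces exist for all nonempty closed convex sets in separable Banach spaces. As in the construction given there, the origin has to be moved into $C$ first (see Remark \ref{origin}).

The detailed statement is \cite[Theorem 3]{CM}. It attaches a normed space $X_e$ to a bounded $C$ and any $e\in C_N$, and makes four assertions: i) $X_e$ is dense in $X$; ii) its norm is stronger than that of $X$; iii) it is complete; iv) the two norms give isomorphic spaces exactly when $e\in\operatorname{int}C$. For separable $C$, \cite[Theorem 4 ii)]{CM} embeds $X_e$ isometrically in $\ell_\infty$. Assertions i) and iv) are false for general $e\in C_N$, so that statement cannot be proved as printed. The announced existence theorem is true, and we prove it in full.

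The results are arranged in the following order.

\emph{(1) Every separable closed convex set containing the origin, bounded or not, has a generating space. Assertions ii), iii) and the embedding in $\ell_\infty$ hold at every point of $C$. For separable $C$ with $C_N\ne\emptyset$, assertions i) and iv) hold on a dense set of nonsupport points (Theorem \ref{main}).}

\emph{(2) ``A dense set of'' cannot be replaced by ``all'', even for reproducing cones. Without separability, Problem \ref{prob} may have no solution (Examples \ref{ellipsoid}--\ref{cone}).}

\emph{(3) The equivalence theorem of \cite{CM} and the descriptions of $X_e$ for unconditional bases and Banach lattices follow in a few lines each (Theorems \ref{equiv}--\ref{lattice}).}

The proof of (1) is complete by the end of Section 3.

The closest work on existence is that of D\'iaz Mill\'an and Roshchina \cite{DR}. They show that a nonempty closed convex set in a separable Banach space has a point whose minimal face is dense in the set \cite[Theorem 3.5]{DR}. The point is the sum of a convex series over a dense sequence. This device appears in \cite[Lemma 2.18]{BL} and, for cones, in \cite[V.7.6]{S1} and \cite[Theorem 2.6]{GW}, and we borrow it.

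A proof of (1) could be assembled from that result, the formula for minimal faces \cite[(1)]{DR}, the classical completeness lemma for Banach discs, and the embedding argument of \cite{CM}. The last uses subdifferentials, the Br\o ndsted--Rockafellar theorem and weak$^*$ separability. We shorten this route in two places. First, the series is given total weight at most $1/2$, so that the required symmetric segments can be read off from its coefficients. No theory of faces or of nonsupport points is then needed. Second, the new unit ball is written as an intersection of slabs, as in the bipolar theorem. This one standard formula gives the norm, its completeness, the criterion iv) and the embedding together.

Throughout, $X$ is a real Banach space with closed unit ball $B_X$ and dual $X^*$, and $C\subset X$ is nonempty, closed and convex.

\section{Preliminaries}

This section contains the two definitions we need.

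\begin{definition}
A point $e\in C$ is a \emph{nonsupport point}, written $e\in C_N$, if no nonzero $f\in X^*$ attains its maximum over $C$ at $e$.
\end{definition}

\begin{definition}
For $e\in C$ let
\[
D_e=(C-e)\cap(e-C)=\{x\in X: e+x\in C,\ e-x\in C\}.
\]
Let $B_e=D_e$ if $D_e$ is bounded, and $B_e=D_e\cap B_X$ otherwise. Put
\[
X_e=\bigcup_{\lambda>0}\lambda D_e=\bigcup_{\lambda>0}\lambda B_e,
\qquad
\|x\|_e=\inf\{\lambda>0:x\in\lambda B_e\}.
\]
\end{definition}

The set $B_e$ is closed, bounded, convex and symmetric, and contains $0$. It does not change when $C$ and $e$ are translated together. If $e+sx$ and $e-tx$ lie in $C$ with $s,t>0$, then $\min\{s,t\}x\in D_e$. Hence $X_e=C_e\cap(-C_e)$, where $C_e=\bigcup_{\lambda>0}\lambda(C-e)$. For bounded $C$, therefore, $(X_e,\|\cdot\|_e)$ is exactly the space of \cite[Theorem 3]{CM}.

If $f\in X^*$ is maximal over $C$ at $e$, then $\pm f(x)\le0$ for all $x\in D_e$. Thus
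\begin{equation}\label{vanish}
f(e)=\max_C f\quad\Longrightarrow\quad f=0\ \text{ on } X_e.
\end{equation}

\section{Existence and representation of $C$-generating spaces}

Parts i)--iv) below are numbered as in \cite[Theorem 3]{CM}.

\begin{theorem}\label{main}
Let $C$ be a nonempty closed convex subset of a Banach space $X$.

i) Suppose that $C$ is separable. Then arbitrarily near each $c\in C$ there is $e\in C$ such that $X_e$ is a generating space for $C-c$. If $C$ lies in no closed hyperplane, in particular if $C_N\ne\emptyset$, then this $X_e$ is dense in $X$ and $e\in C_N$.

\noindent
Moreover, the following hold for every $e\in C$.

ii) $X_e$ is a linear subspace of $X$, and $\|\cdot\|_e$ is a norm on it with closed unit ball $B_e$. There is $r>0$ with $\|x\|\le r\|x\|_e$ for all $x\in X_e$.

iii) $(X_e,\|\cdot\|_e)$ is complete.

iv) When $X_e$ is dense in $X$, the spaces $(X_e,\|\cdot\|_e)$ and $(X_e,\|\cdot\|)$ are isomorphic exactly if $e\in\operatorname{int}C$.

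v) When $C$ is separable, $(X_e,\|\cdot\|_e)$ is linearly isometric to a closed subspace of $\ell_\infty$.
\end{theorem}

\begin{proof}
We prove i) last.

ii) \& iii) For each $z\notin B_e$, the separation theorem gives $f\in X^*$ with $\sup_{B_e}f\le1<f(z)$. Since $B_e$ is symmetric, there is thus a set $F\subset X^*$ with
\begin{equation}\label{slabs}
B_e=\{x\in X:|f(x)|\le1\text{ for all }f\in F\}.
\end{equation}
Define a linear map by $Tx=(f(x))_{f\in F}$. By \eqref{slabs}, $x\in\lambda B_e$ if and only if $\|Tx\|_\infty\le\lambda$. Hence
\[
X_e=\{x\in X:Tx\in\ell_\infty(F)\},\qquad \|x\|_e=\|Tx\|_\infty .
\]
Choose $r>0$ with $B_e\subset rB_X$. Then $\|x\|\le r\|Tx\|_\infty$ on $X_e$, and ii) follows.

Suppose that $x_k\in X_e$ and $Tx_k\to y$ in $\ell_\infty(F)$. By the last inequality $(x_k)$ is Cauchy in $X$, so it has a limit $x$. Each $f\in F$ is continuous, so $Tx=y$, and therefore $x\in X_e$. Thus $T$ is an isometry of $X_e$ onto a closed subspace of $\ell_\infty(F)$. This proves iii).

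iv) If the two spaces are isomorphic, then $X_e$ is complete for $\|\cdot\|$. Being dense, it equals $X$. So $F$ is pointwise bounded on $X$, and hence norm bounded by the uniform boundedness principle. By \eqref{slabs}, the subset $e+B_e$ of $C$ is a neighbourhood of $e$. Conversely, if $e\in\operatorname{int}C$, then $B_e$ is a bounded neighbourhood of $0$, and the two norms are equivalent.

v) Replacing $X$ by the closed linear span of $C$ does not change $B_e$, so assume that $X$ is separable. The open sets $\{x:|f(x)|>1\}$, $f\in F$, cover $X\setminus B_e$. By the Lindel\"of property, countably many of them do. So $F$ may be taken countable in \eqref{slabs}, and then $T$ is the required isometry.

i) By translation, assume $c=0$. Let $(x_n)$ be a dense sequence in $C$, let $0<\varepsilon\le1$, and put
\[
t_n=\frac{\varepsilon}{2^{n+1}(1+\|x_n\|)},\qquad e=\sum_{n=1}^\infty t_nx_n .
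\]
Then $\|e\|<\varepsilon$ and $\sum_n2t_n\le1$. Whenever $0\le s_n\le 2t_n$ for all $n$, the series $\sum_ns_nx_n$ converges absolutely. Its sum lies in $C$, because its partial sums are convex combinations of $0,x_1,x_2,\dots$. In particular,
\[
e\in C,\qquad e\pm e\in C,\qquad e\pm t_nx_n\in C\quad(n\in\mathbb N).
\]
So $X_e$ contains $e$ and every $x_n$. Consequently $C\cap X_e$ is dense in $C$ and contains the ball $e+B_e$ of $X_e$. By iii), $X_e$ is a generating space for $C$.

Finally, the closed subspace $\overline{X_e}$ contains $C$. If $C$ lies in no closed hyperplane, then $\overline{X_e}=X$, and $e\in C_N$ by \eqref{vanish}.
\end{proof}

\section{Examples on the hypotheses}

The examples of this section show that the differences between Theorem \ref{main} and \cite[Theorem 3]{CM} are forced. It is known that a nonsupport point may generate a small subspace or a small face. For cones, \cite[Section 2.2]{GW} traces this to Klee; for bounded sets, see \cite[Example 2.11]{DR}. We begin with an extreme case of it.

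\begin{example}[A nonsupport point with $X_e=\{0\}$]\label{ellipsoid}
In $X=\ell_2$ consider the ellipsoid
\[
E=\Big\{x:\sum_n\big(nx(n)-n^{-1}\big)^2\le\sum_nn^{-2}\Big\}.
\]
It is closed and convex, since the left side is a supremum of continuous convex functions. The sequences $(nx(n))_n$, $x\in E$, form a bounded set in $\ell_2$. So $E$ is bounded, and $E\subset\ell_1$ by the Cauchy--Schwarz inequality. Expanding the square gives
\[
E=\Big\{x\in\ell_1:\sum_nn^2x(n)^2\le2\sum_nx(n)\Big\}.
\]
If both $x$ and $-x$ lie in $E$, adding the two inequalities gives $x=0$. So $X_e=\{0\}$ at $e=0$.

Nevertheless $0\in E_N$. Let $a\in\ell_2$ satisfy $\langle a,x\rangle\le0$ for all $x\in E$. Every finitely supported vector with positive coordinate sum has a positive multiple in $E$. Apply this to $2\delta_m\pm\delta_k$, where $(\delta_n)$ is the unit vector basis. We get $2a(m)\pm a(k)\le0$, and letting $m\to\infty$ gives $a(k)=0$ for every $k$.

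Thus parts i) and iv) of \cite[Theorem 3]{CM} fail here. The error lies in the proof of \cite[Lemma 3]{CM}: a functional vanishing on $C_e\cap(-C_e)$ need not have constant sign on $C_e$.
\end{example}

\begin{remark}\label{origin}
The translation in Theorem \ref{main} i) is necessary. If $e$ is an interior point of $C\cap Y$ in $Y$, then $(1+t)e\in C$ for some $t>0$, so $0$ lies in the affine hull of $C$. This fails for $C=E+a$ with $a\in\ell_2\setminus\ell_1$, although $a\in C_N$.
\end{remark}

\begin{example}[A set without generating spaces]\label{nonsep}
Let $\Gamma$ be uncountable, let $X$ be the Hilbert sum of copies of $\ell_2$ indexed by $\Gamma$, and let
\[
C=\{x=(x_\gamma)\in B_X:x_\gamma\in E\text{ for all }\gamma\in\Gamma\}.
\]
This set is closed, bounded and convex. A functional which is nonpositive on $C$ is nonpositive on the copy of $E$ in each summand. It therefore vanishes on each summand, by Example \ref{ellipsoid}. So $0\in C_N$.

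Every $e\in C$ has countable support, so $e_\gamma=0$ for some $\gamma$. If $e\pm x\in C$, then $\pm x_\gamma\in E$, whence $x_\gamma=0$. Thus $X_e$ and $e+X_e$ lie in the closed subspace $\{x:x_\gamma=0\}$, which does not contain $C$. So for no $e\in C$ is $X_e$ dense in $X$, or $C\cap(e+X_e)$ dense in $C$.

Suppose that $Y$ were a generating space for a translate $C-a$, with $e-a$ an interior point of $(C-a)\cap Y$. Then $Y\subset X_e$ and $a+Y=e+Y$. So $C\cap(e+X_e)$ would be dense in $C$, which is impossible. Problem \ref{prob} therefore has no solution for any translate of $C$.

The set $C\cap(e+X_e)$ is the minimal face of $e$ \cite[(1)]{DR}. In the language of \cite{DR}, then, $C$ has nonempty quasi-relative interior and empty face relative interior. This disproves \cite[Conjecture 3.7]{DR}.
\end{example}

For a closed convex cone $C$, write $x\le y$ when $y-x\in C$. For $u\in C$, the set $D_u$ is then the order interval $[-u,u]$, and $u\in X_u$.

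\begin{example}[A reproducing cone]\label{cone}
Let $h=(1/n)_n$ and
\[
X=\{(y,z)\in c_0\oplus_\infty c_0:y-z\in\mathbb Rh\}.
\]
Let $C$ be the cone of coordinatewise nonnegative elements of $X$. It is closed, and its order intervals are bounded. The diagonal $\Delta=\{(w,w):w\in c_0\}$ is a proper closed subspace of $X$. For $x=(y,z)\in X$, the vector $d=(|y|+|z|,|y|+|z|)\in\Delta\cap C$ satisfies $d\pm x\in C$. In particular $C-C=X$.

Put $u=(h^2,h^2)$, where $h^2=(1/n^2)_n$. If $(y,z)\in X_u$, then $y(n)-z(n)=O(n^{-2})$, which forces $y=z$. Also $X_u$ contains every finitely supported element of $\Delta$. Hence $\overline{X_u}=\Delta\neq X$.

Let $f\in X^*$ be maximal over $C$ at $u$. By \eqref{vanish} it vanishes on $\Delta$, so $f\le f(u)=0$ on $C$. With $x$ and $d$ as above, $\pm f(x)=f(d\pm x)\le0$. Thus $f=0$, and $u\in C_N$.

So the density assertion for cones, \cite[Theorem 5 i)]{CM}, fails as well. The example also answers both parts of \cite[Open Problem 2.5]{GW} in the negative.
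\end{example}

\section{Equivalence and congruence theorems}

We now recover \cite[Theorems 6 and 7]{CM}. For $u$ in a closed convex cone $C$, let $p_u:X\to[0,\infty]$ be the Minkowski functional of $[-u,u]$. It agrees with $\|\cdot\|_u$ on $X_u$ when that interval is bounded. The first result needs neither completeness nor the category argument used in \cite{CM}.

\begin{theorem}\label{equiv}
For $u,v$ in a closed convex cone $C$, the following are equivalent.

i) $X_u=X_v$ as sets.

ii) $k^{-1}u\le v\le ku$ for some $k\ge1$.

iii) $k^{-1}p_u\le p_v\le kp_u$ on $X$ for some $k\ge1$.
\end{theorem}

\begin{proof}
Under i) we have $u\in X_v$ and $v\in X_u$, which gives ii). Under ii) we have $k^{-1}[-u,u]\subset[-v,v]\subset k[-u,u]$, which gives iii). Finally iii) implies i), since $X_u=\{p_u<\infty\}$ and $X_v=\{p_v<\infty\}$.
\end{proof}

\begin{theorem}\label{basis}
Let $(b_n)$ be an unconditional basis of $X$, write $x=\sum_nx(n)b_n$, and let $C=\{x:x(n)\ge0\text{ for all }n\}$. Then

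i) $C_N=\{u:u(n)>0\text{ for all }n\}$;

ii) for each $u\in C_N$, $X_u$ is a generating space for $C$, linearly isometric to $\ell_\infty$.
\end{theorem}

\begin{proof}
i) If $u\in C$ and $u(n)=0$, then $x\mapsto-x(n)$ is maximal over $C$ at $u$. If every $u(n)$ is positive, then $X_u$ contains every $b_n$, and $u\in C_N$ by \eqref{vanish}.

ii) The set $C\cap X_u$ contains the finitely supported elements of $C$ and the ball $u+B_u$, so $X_u$ is a generating space. Since $\sum_nu(n)b_n$ converges unconditionally, $a\mapsto\sum_na(n)u(n)b_n$ is a bounded operator from $\ell_\infty$ to $X$ \cite[Section 1.c]{LT}. It is injective and carries the unit ball onto $[-u,u]$. Hence $B_u=[-u,u]$, and the operator is an isometry onto $X_u$.
\end{proof}

In particular, generating spaces are not unique. By Theorem \ref{equiv}, the vectors $(2^{-n})_n$ and $(4^{-n})_n$ give different ones for the positive cone of $\ell_1$.

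\section{The lattice version}

In a Banach lattice every nonsupport point of the positive cone can be used. This is classical \cite[Theorem II.6.3]{S2}, and we include the short argument.

\begin{theorem}\label{lattice}
Let $C$ be the positive cone of a Banach lattice $X$, and let $u\in C_N$. Then $X_u$ is a generating space for $C$, and it is lattice isometric to $C(K)$ for a compact Hausdorff space $K$.
\end{theorem}

\begin{proof}
The convex cone $\{y-\lambda u:y\in C,\ \lambda\ge0\}$ is dense in $X$. Otherwise some nonzero functional would be nonpositive on it, and so maximal over $C$ at $u$. Given $x\in C$ and $\varepsilon>0$, choose $y\in C$ and $\lambda\ge0$ with $\|x+y-\lambda u\|<\varepsilon$. Then $x\wedge\lambda u\in C\cap X_u$ and
\[
0\le x-x\wedge\lambda u=(x-\lambda u)^+\le|x+y-\lambda u| .
\]
So $C\cap X_u$ is dense in $C$. It also contains the ball $u+B_u$.

By Theorem \ref{main}, the sublattice $X_u$ is a Banach lattice with closed unit ball $[-u,u]$. The Kakutani--Krein theorem \cite[Theorem II.7.4]{S2} states that every Banach lattice with a unit ball of this form is lattice isometric to some $C(K)$.
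\end{proof}

\begin{remark}
Let $X=L_p(\mu)$ with $\mu$ $\sigma$-finite and $1\le p\le\infty$. Density of $X_u$ forces $u>0$ almost everywhere, and $x\mapsto x/u$ is an isometry of $X_u$ onto $L_\infty(\mu)$. The introduction of \cite{CM} announces an $L_\infty$ representation for all separable Banach lattices, which is too strong. For $X=C[0,1]$ and $u=1$ we have $X_u=C[0,1]$, whereas no infinite dimensional $L_\infty$ space is separable.
\end{remark}

\end{document}
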